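# Delay Costs Only an Additive Term for Bandit Self-Play in General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit problem with $m$ actions and $T$ rounds, a feedback delay of $D$ rounds adds about $D$ to the regret in a stochastic environment, and about $\sqrt{DT}$ in an adversarial one. Guarantees for bandit learning in general-sum games have so far paid the adversarial price. We show that self-play can attain the stochastic one. We give an uncoupled algorithm for finite $n$-player games that sees only its own time-stamped realized losses and knows only its own number of actions. If all players use it, then with high probability player $i$ has regret $\widetilde O(\sqrt{m_iT}+\sqrt n\,D_i)$, where $m_i$ is its number of actions and $D_i$ is its own largest delay. The delays are private and unknown, and may depend on the actions and losses. When losses are noisy, the bound is optimal up to logarithmic factors and the factor $\sqrt n$. The same algorithm has regret $\widetilde O(\sqrt{(m_i+D_i)T})$ against arbitrary opponents. A variant handles lost feedback in self-play when the delays are independent of play. If each observation independently arrives within $D$ rounds with probability at least $q$, its regret is $\widetilde O(\sqrt n(\sqrt{m_iT/q}+D))$. We also bound swap regret in self-play, with a delay term that depends only polylogarithmically on $T$.

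## 1 INTRODUCTION

When all players of a repeated game have small regret, their average play approximates a coarse correlated equilibrium. Other learners can be much easier to face than an adversary. If every player observes the expected loss of each of its actions, optimistic algorithms beat the worst-case $\sqrt T$ regret (Syrgkanis et al., 2015). Regret independent of $T$ is now known even in general-sum games (Liu et al., 2026; Abbadi et al., 2026; Soleymani and Piliouras, 2026).

Self-play also helps when feedback is late. For zero-sum games with a common delay $D$, Fujimoto et al. (2025) obtained social regret $\widetilde O(D^2+1)$. Zhuang et al. (2026) obtained the optimal individual regret $\widetilde O(D+1)$ by interleaving $D+1$ copies of optimistic Hedge. Esposito et al. (2026) extended this rate to unknown, time-varying delays in games with nonnegative social regret. They also treated player-dependent delays, provided that the players tell each other which observations have arrived.

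These results require exact loss vectors. In applications with delay, such as advertising, a player typically learns only the outcome of the action it took. Zhuang et al. (2026, Appendix A) proposed this bandit setting as a direction for future work.

Bandit theory suggests two possible answers. In stochastic bandits the delay is additive, and the minimax regret is $\widetilde\Theta(\sqrt{mT}+D)$ (Joulani et al., 2013; Lancewicki et al., 2021). In adversarial bandits it is $\widetilde\Theta(\sqrt{mT}+\sqrt{DT})$ (Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020). Delay is thus free up to $D\approx\sqrt{mT}$ in the first case, and only up to $D\approx m$ in the second. Opponents in a general-sum game keep adapting and need not converge, and to our knowledge the adversarial bound is the best one available for them. Interleaving does not help, because every copy must explore separately.

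**Table 1:** Regret of a player with $m$ actions and fixed delay $D$ in an $n$-player general-sum game under bandit feedback, omitting logarithmic factors. Here $C$ is the opponents' total deviation from the prescribed algorithm, and $m,D,C\le T$. The lower bounds allow noisy losses and concern the largest expected regret over horizons up to $T$.

| References | Self-play | Corrupted regime | Arbitrary opponents |
|---|---|---|---|
| Interleaved copies (Joulani et al., 2013) | $\sqrt{(D+1)mT}$ | $\sqrt{(D+1)mT}$ | $\sqrt{(D+1)mT}$ |
| Cesa-Bianchi et al. (2016); Zimmert and Seldin (2020) | $\sqrt{mT}+\sqrt{DT}$ | $\sqrt{mT}+\sqrt{DT}$ | $\sqrt{mT}+\sqrt{DT}$ |
| **This work** (Theorems 4 and 9) | $\sqrt{mT}+\sqrt nD$ | $\sqrt{mT}+\sqrt nD+\sqrt{DC}$ | $\sqrt{mT}+\sqrt{DT}$ |
| Lower bounds (Section 4) | $\sqrt{mT}+D$ | $\sqrt{mT}+D+\sqrt{DC}$ | $\sqrt{mT}+\sqrt{DT}$ |

### Contributions of This Paper

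Our main result is a learning dynamic under which every player $i$ has regret $\widetilde O(\sqrt{m_iT}+\sqrt nD_i)$ with high probability (Theorem 4). The bound does not involve the other players' delays, and its leading term does not involve $n$. The players do not communicate, and they do not know $T$, $n$ or any delay. If all delays are at most $D$, an $\varepsilon$-approximate coarse correlated equilibrium is reached in $\widetilde O(m/\varepsilon^2+\sqrt nD/\varepsilon)$ rounds, compared with the previous $\widetilde O((m+D)/\varepsilon^2)$.

The algorithm is robust without any switching rule. A total deviation $C$ by the opponents adds $\widetilde O(\sqrt{D_iC})$, and the regret never exceeds the adversarial rate for delay $D_i$ by more than logarithmic factors (Theorem 9).

We then allow delays to be heavy-tailed or infinite, provided that they are independent of play (Theorem 10). For i.i.d. delays, a quantile replaces the maximum, as it does in stochastic bandits. The self-play regret remains of order $\sqrt T$ even when every second observation is erased, although an adversarial opponent can then force linear regret.

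Section 4 gives lower bounds, which follow from standard constructions. They show that for a fixed number of players and noisy losses, our external regret bounds are minimax optimal up to logarithmic factors. Section 5 treats swap regret.

The proofs rest on a strong form of stability. The usual analysis of games controls the squared distances between consecutive strategies. We construct a learner whose squared distances have a polylogarithmic sum along *every subsequence*, for *every polynomially bounded input*, however noisy (Lemma 6). The cost of one additional round of delay is a discrete integral of one such path against another, and an inequality of Young (1936) bounds it by a polylogarithm. The players therefore never need to predict their missing feedback. Appendix A credits the techniques on which we build.

## 2 PRELIMINARIES

This section describes the model and collects the facts about variation that we need.

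**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_m$ for the probability simplex, and $e_a$ for the $a$-th standard basis vector. The notation $\widetilde O$ hides factors polylogarithmic in the numbers of actions, the horizon, and the inverse failure probability.

### 2.1 General-Sum Games under Delayed Bandit Feedback

Player $i\in[n]$ has $m_i\ge2$ actions and an unknown loss function $c_i:\prod_j[m_j]\to[0,1]$. Let $m=\max_im_i$, and let $\mathcal F^t$ denote the entire history through round $t$. Round $t$ proceeds as follows.

1. Each player $i$ chooses $x_i^t\in\Delta_{m_i}$. Given $\mathcal F^{t-1}$, the actions $a_i^t\sim x_i^t$ are independent.
2. Player $i$ incurs a loss $y_i^t\in[0,1]$ with $\mathbb E[y_i^t\mid\mathcal F^{t-1},a_1^t,\dots,a_n^t]=c_i(a_1^t,\dots,a_n^t)$.
3. Player $i$ receives $(s,y_i^s)$ for every $s$ with $s+d_i^s=t$.

The delays satisfy $d_i^s\in\{0,1,\dots\}\cup\{\infty\}$. By default they are *adaptive*: at the end of each round, the environment uses the entire history to decide which observations to release. Player $i$'s delays are *oblivious* if they are $\mathcal F^0$-measurable, that is, fixed (possibly at random) before play. For a horizon $T$, let $D_i=\min\{T,\max_{s\le T}d_i^s\}$.

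Let $\ell_i^t(a)=\mathbb E[c_i(a,a_{-i}^t)\mid\mathcal F^{t-1}]$. The regret of player $i$ is
$$\mathsf{Reg}_i^T=\max_{a\in[m_i]}\sum_{t=1}^T\langle\ell_i^t,x_i^t-e_a\rangle .$$
By the Azuma–Hoeffding inequality, the regret on the realized action profiles differs from this by $\widetilde O(\sqrt T)$ with high probability. The distribution $\frac1T\sum_t\bigotimes_ix_i^t$ is a $(\max_i\mathsf{Reg}_i^T/T)$-approximate coarse correlated equilibrium.

### 2.2 Hellinger Distance and 2-Variation

Let $h(x,x')=\|\sqrt x-\sqrt{x'}\|_2\le\sqrt2$ denote the Hellinger distance.

**Lemma 1.** *For probability vectors, the following hold.*

*(i) $\|x-x'\|_1\le2h(x,x')$.*

*(ii) $\mathrm{KL}(u,x)+\mathrm{KL}(u,x')\ge h(x,x')^2$.*

*(iii) $h(\bigotimes_jx_j,\bigotimes_jx_j')^2\le\sum_jh(x_j,x'_j)^2$.*

*(iv) $\sum_a\max\{x'(a)-2x(a),0\}\le2h(x,x')^2$.*

*Proof.* Part (i) is the Cauchy–Schwarz inequality. Let $\beta=\sum_a\sqrt{x(a)x'(a)}$, so that $h^2=2(1-\beta)$. By Jensen's inequality, the left side of (ii) is at least $-2\log\beta\ge2(1-\beta)$. Part (iii) follows from $1-\prod_j\beta_j\le\sum_j(1-\beta_j)$. Part (iv) follows from the scalar identity $2(\sqrt{x'}-\sqrt x)^2-(x'-2x)=(\sqrt{x'}-2\sqrt x)^2$. □

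The *2-variation* of a finite sequence $z$ in a metric $\rho$ is
$$\mathrm{Var}_\rho(z)=\max_{t_0<t_1<\dots<t_k}\Big(\sum_{l=1}^k\rho(z^{t_{l-1}},z^{t_l})^2\Big)^{1/2},$$
where the maximum ranges over subsequences of every length. We write $\mathrm{Var}_1$ and $\mathrm{Var}_\infty$ for the $\ell_1$ and $\ell_\infty$ metrics. Repeating consecutive terms does not change the 2-variation.

**Lemma 2.** *If a multiset of integer intervals $[s,t]$ covers each unit interval at most $L$ times, then $\sum_{[s,t]}\rho(z^s,z^t)^2\le L\,\mathrm{Var}_\rho(z)^2$.*

*Proof.* Discard the intervals of length zero and color the rest greedily in order of their left endpoints. This splits them into at most $L$ families with disjoint interiors. Each family contributes at most $\mathrm{Var}_\rho(z)^2$. □

The next lemma is the borderline discrete case of the inequality of Young (1936), proved by his argument.

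**Lemma 3.** *For vectors $f^1,\dots,f^N$ and $g^0,\dots,g^N$,*
$$\Big|\sum_{t=1}^N\langle f^t,g^t-g^{t-1}\rangle-\langle f^N,g^N-g^0\rangle\Big|\le(1+\log N)\,\mathrm{Var}_\infty(f)\,\mathrm{Var}_1(g).$$

*Proof.* Associate with a partition $0=t_0<\dots<t_k=N$ the sum $\sum_l\langle f^{t_l},g^{t_l}-g^{t_{l-1}}\rangle$. Deleting an interior point $t_l$ changes the sum by $\langle f^{t_{l+1}}-f^{t_l},g^{t_l}-g^{t_{l-1}}\rangle$. By Cauchy–Schwarz, the absolute values of these $k-1$ quantities add up to at most $\mathrm{Var}_\infty(f)\mathrm{Var}_1(g)$. Some deletion therefore costs at most a $1/(k-1)$ fraction of this product. Start from the finest partition, delete points until only $\{0,N\}$ remains, and sum the harmonic series. □

## 3 REGRET UPPER BOUNDS

We first present the learning dynamic and prove the additive bound. We then consider deviating opponents and lost feedback.

### 3.1 Proposed Learning Dynamic

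The dynamic has two layers. A base learner sees each input vector *before* responding to it, and produces a path of small 2-variation. A wrapper feeds it loss estimates and plays its latest output.

**Base learner.** We state it in a form that also serves Section 5. Let $\mathcal Z\subseteq[0,1]^d$ be compact and convex. Let $\psi\ge0$ be a strictly convex regularizer that is differentiable on the relative interior of $\mathcal Z$ and vanishes at a point $z^\circ$ there. We assume that $\psi$ plus any linear function attains its minimum in the relative interior. Let $B$ be the Bregman divergence of $\psi$, so that $B(u,z^\circ)=\psi(u)$. Let $R\ge2/3$, and let $\rho\le\sqrt2$ be a metric on the relative interior such that
$$B(u,z)+B(u,z')\ge\rho(z,z')^2\quad\text{for all }u,z,z'.\tag{1}$$

Throughout Section 3, player $i$ uses $\mathcal Z=\Delta_{m_i}$, the uniform distribution $z^\circ$, $\psi=\mathrm{KL}(\cdot,z^\circ)$, $\rho=h$ and $R=\log m_i$. Then $\psi\le R$, and (1) is Lemma 1(ii).

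For each level $r\ge0$, define
$$\mu_r=\frac1{3(r+1)(r+2)},\qquad\pi_r(k)=2^r\Big\lfloor\frac{k-1}{2^r}\Big\rfloor .$$
The weights $\mu_r$ sum to $1/3$, and $\pi_r(k)$ is the last multiple of $2^r$ before $k$.

**Algorithm 1** Base learner

> Set $\tau=1$ and begin an epoch. Within each epoch, number the steps $k=1,2,\dots$ and set $z^0=z^\circ$. At step $k$:
>
> 1. Receive $v^k$ and output the minimizer $z^k\in\mathcal Z$ of
> $$F^k(u)=\sum_{l=1}^k\langle v^l,u\rangle+\tau\psi(u)-\tau\sum_{r\ge0}\mu_rB(u,z^{\pi_r(k)}).$$
> 2. Compute $S^k=\sum_{l=1}^k\sum_{r:\,2^r\mid l}\mu_r\,\rho(z^{l-2^r},z^l)^2$.
> 3. If $S^k\ge2R$, double $\tau$ and begin a new epoch at the next step.

The minus sign in $F^k$ pushes the learner *away* from one earlier iterate at each time scale. As a result, movement at any scale earns negative regret. Once the learner has moved enough, these earnings pay for a restart with stronger regularization. For the entropic regularizer, the update is
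$$z^k(a)\propto\exp\Big(-\frac3{2\tau}\sum_{l\le k}v^l(a)-\frac32\sum_{r:\,2^r<k}\mu_r\log z^{\pi_r(k)}(a)\Big),$$
which takes $O(m_i\log(k+1))$ arithmetic operations.

**Wrapper.** A pointer $s$ visits past rounds in order and advances at most once per round. A *patient* player always waits for the observation at the pointer. An *impatient* player may drop it and increase the weight of the next one. We omit the player index on strategies, actions and losses.

**Algorithm 2** Learning under delayed bandit feedback (player $i$)

> Start Algorithm 1. Set $z=z^\circ$, $s=1$ and $b=G=W=0$.
>
> For $t=1,2,\dots$, play $a^t\sim x^t=z$, store the observations that arrive, and perform the first applicable step below.
>
> - **Keep**, if $y^s$ has arrived. Set $w=b+1$, $W\leftarrow W+w^2$ and $\gamma=w/\sqrt{m_iW}$. Give Algorithm 1 the input
> $$v=\frac{w\,y^s}{\max\{x^s(a^s),\,z(a^s)/2\}+\gamma}\;e_{a^s},\tag{2}$$
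> and replace $z$ by its output. Set $b\leftarrow0$ and $s\leftarrow s+1$.
> - **Drop**, if the player is impatient and $t-s\ge\sqrt{m_i(G+2b+1)}$. Set $G\leftarrow G+2b+1$, $b\leftarrow b+1$ and $s\leftarrow s+1$.
> - **Wait**, otherwise.

Here $b$ is the length of the current run of dropped rounds, and $G$ is the sum of the squared lengths of all such runs. A patient player always has $w=1$ and $G=0$.

### 3.2 Individual Regret Upper Bound

**Theorem 4.** *Suppose that every player follows Algorithm 2 and that player $i$ is patient. For any adaptive delays, any $T$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathsf{Reg}_i^T=\widetilde O\big(\sqrt{m_iT}+\sqrt n\,D_i\big).$$

The other players may be patient or impatient, and their delays may be infinite.

### 3.3 Proof of Theorem 4

We begin with the base learner.

**Lemma 5.** *At step $k$ of any epoch, every $u\in\mathcal Z$ with $\psi(u)<\infty$ satisfies*
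$$\sum_{l=1}^k\langle v^l,z^l-u\rangle\le\tau\big(\psi(u)-S^k\big).$$

*Proof.* Set $S^0=0$, and for $k\ge0$ define
$$H^k(u)=\sum_{l\le k}\langle v^l,u\rangle+\tau\psi(u)-\tau\sum_r\mu_rB(u,z^{\pi_r(k+1)}).$$
Then $H^0=\frac23\tau\psi\ge0$ and $F^k=H^{k-1}+\langle v^k,\cdot\rangle$. The function $F^k$ is $\frac23\tau\psi$ plus an affine function, so first-order optimality gives
$$F^k(u)=F^k(z^k)+\tfrac23\tau B(u,z^k).$$

If $2^r\mid k$, then $\pi_r(k)=k-2^r$ and $\pi_r(k+1)=k$. Otherwise $\pi_r(k+1)=\pi_r(k)$. Hence
$$\begin{aligned}
H^k(u)&=F^k(z^k)+\tfrac23\tau B(u,z^k)+\tau\sum_{r:\,2^r\mid k}\mu_r\big(B(u,z^{k-2^r})-B(u,z^k)\big)\\
&\ge F^k(z^k)+\tau\sum_{r:\,2^r\mid k}\mu_r\big(B(u,z^{k-2^r})+B(u,z^k)\big)\\
&\ge\inf H^{k-1}+\langle v^k,z^k\rangle+\tau(S^k-S^{k-1}).
\end{aligned}$$
The first inequality uses $\sum_r\mu_r=1/3$, and the second uses (1). By induction, $H^k(u)\ge\sum_{l\le k}\langle v^l,z^l\rangle+\tau S^k$. Since $B\ge0$, we also have $H^k(u)\le\sum_{l\le k}\langle v^l,u\rangle+\tau\psi(u)$, which proves the claim. □

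**Lemma 6.** *Give Algorithm 1 any nonnegative inputs $v^1,\dots,v^N$, now numbered across epochs, and let $\Gamma=\sum_k\|v^k\|_1$. Its outputs satisfy:*

*(i) $\sum_{k=1}^N\langle v^k,z^k-u\rangle\le R$ whenever $\psi(u)\le R$;*

*(ii) $\mathrm{Var}_\rho(z^\circ,z^1,\dots,z^N)^2=O\big(R\log^4(2+N+\Gamma)\big)$.*

*Proof.* Number the epochs $e=0,\dots,E$, so that epoch $e$ has $\tau=2^e$. By Lemma 5, each epoch $e<E$ contributes at most $-2^eR$ to the sum in (i), and epoch $E$ contributes at most $2^ER$. These bounds add up to $R$.

For (ii), apply Lemma 5 to an epoch $e<E$ with $u=z^\circ$. Since the inputs are nonnegative, this gives $2^{e+1}R\le\Gamma$. There are therefore $O(\log(2+\Gamma))$ epochs. The counter $S^k$ grows by at most $2/3$ per step, so it never exceeds $3R$.

Let $J=\lfloor\log_2N\rfloor$, and consider an interval $[k,k']$ inside one epoch, in that epoch's numbering. Split it into dyadic intervals $[l-2^r,l]$ with $2^r\mid l$, using at most two at each level $r\le J$. The triangle and Cauchy–Schwarz inequalities give
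$$\rho(z^k,z^{k'})^2\le\Big(\sum_{r\le J}\frac2{\mu_r}\Big)\sum_{\text{pieces}}\mu_r\rho(z^{l-2^r},z^l)^2,$$
and the first factor is at most $2(J+3)^3$.

Intervals with disjoint interiors use different pieces. So, along any subsequence, the consecutive pairs lying in one epoch contribute at most $6R(J+3)^3$ in total. At most $E$ pairs have endpoints in different epochs, and each contributes at most $2$. Summing over the epochs proves (ii). □

During $T$ rounds, each input (2) has norm at most $w/\gamma\le\sqrt m\,T$, whatever actions and losses are supplied. Lemma 6 therefore provides a deterministic number $V\ge1$ with
$$V^2=O\big(\log m\cdot\log^4(mT)\big),\qquad\mathrm{Var}_h(x_j^1,\dots,x_j^T)\le V\ \text{ for every }j.\tag{3}$$
By Lemma 1(i) and (iii), $\|\ell_i^t-\ell_i^s\|_\infty^2\le\sum_{j\ne i}h(x_j^t,x_j^s)^2$. When all players follow Algorithm 2, it follows that
$$\mathrm{Var}_\infty(\ell_i^1,\dots,\ell_i^T)\le\sqrt n\,V.\tag{4}$$

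**The undelayed sequence.** Fix a player $i$ that follows Algorithm 2. The remaining lemmas assume that

> $(\ast)$ player $i$ is patient, or its delays are oblivious.

Let $s(t)$ be the pointer at the start of round $t$, and call $\lambda(t)=t-s(t)$ the *lag*. The lag is nondecreasing, and we write $\Lambda=\lambda(T)$. It rises from $\lambda$ to $\lambda+1$ only when the observation at the pointer has delay greater than $\lambda$. Thus
$$\Lambda\le D_i.\tag{5}$$

The algorithm has kept or dropped each round $s<s(T)$. For the analysis, declare the rounds $s(T),\dots,T$ kept as well. Let $\mathcal K\subseteq[T]$ be the set of kept rounds, and process them in order by the Keep step. This defines $w_s,W_s,\gamma_s,v^s$ for $s\in\mathcal K$. From now on, write
$$G=\sum_{s\in\mathcal K}(w_s-1)^2,\qquad W=\sum_{s\in\mathcal K}w_s^2\le2(T+G).$$
This $G$ equals the algorithm's counter at the start of round $T$.

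For $s\le T+1$, let $\zeta^s$ be the value of $z$ after all kept rounds before $s$ have been processed. Then
$$x^t=\zeta^{t-\lambda(t)}\quad(t\le T),\qquad\mathrm{Var}_h(\zeta)\le V.\tag{6}$$

Under $(\ast)$, the set $\mathcal K$ is $\mathcal F^0$-measurable: it equals $[T]$ for a patient player, and it depends only on the delays for an impatient one. Given $\mathcal K$, the vector $\zeta^s$ is a function of $(x^l,a^l,y^l)_{l<s}$. Hence **$\zeta^s$ is $\mathcal F^{s-1}$-measurable**, even though the player may compute it much later.

The next lemma bounds the cost of estimation.

**Lemma 7.** *Assume $(\ast)$. However the other players behave, with probability at least $1-\delta$, every $a\in[m_i]$ satisfies*
$$\sum_{s\in\mathcal K}w_s\langle\ell^s,\zeta^s-e_a\rangle\le\widetilde O\big(\sqrt{m_i(T+G)}+\Lambda\big).$$

*Proof.* Condition on $\mathcal F^0$, so that $\mathcal K$ and the weights are fixed. Let $\iota=\log(3m_i/\delta)$, let $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F^{s-1}]$, and let
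$$p^s(a')=\max\{x^s(a'),\zeta^s(a')/2\}+\gamma_s .$$
Then $\zeta^s\le2p^s$ and $\mathbb E_sv^s(a')=w_s\ell^s(a')x^s(a')/p^s(a')$. With all sums over $s\in\mathcal K$, the quantity to be bounded is
$$\underbrace{\sum\langle w_s\ell^s-v^s,\zeta^s\rangle}_{A_1}+\underbrace{\sum\langle v^s,\zeta^s-\zeta^{s+1}\rangle}_{A_2}+\underbrace{\sum\langle v^s,\zeta^{s+1}-e_a\rangle}_{A_3}+\underbrace{\sum\big(v^s(a)-w_s\ell^s(a)\big)}_{A_4}.$$
Lemma 6(i) gives $A_3\le\log m_i$.

*The term $A_1$.* By $\zeta^s\le2p^s$ and Lemma 1(iv),
$$\mathbb E_s\langle w_s\ell^s-v^s,\zeta^s\rangle\le2w_s\sum_{a'}\big(p^s(a')-x^s(a')\big)\le2w_sh(x^s,\zeta^s)^2+2m_iw_s\gamma_s.\tag{7}$$
The factor $1/2$ in (2) is what makes this bias quadratic in $h$.

Take $w_s$ copies of the interval $[s-\lambda(s),s]$ for each $s\in\mathcal K$. The unit interval $[l,l+1]$ is covered only by rounds $s\in(l,l+\Lambda]$. Their total weight is at most $\Lambda-1+\max_sw_s\le\Lambda+\sqrt G$. By (6) and Lemma 2,
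$$\sum w_sh(x^s,\zeta^s)^2\le(\Lambda+\sqrt G)V^2.$$
Moreover, $\sum m_iw_s\gamma_s=\sqrt{m_i}\sum w_s^2/\sqrt{W_s}\le2\sqrt{m_iW}$. Since $\langle v^s,\zeta^s\rangle\in[0,2w_s]$, the Azuma–Hoeffding inequality gives, with probability at least $1-\delta/3$,
$$A_1\le2(\Lambda+\sqrt G)V^2+4\sqrt{m_iW}+\sqrt{2W\iota}.$$

*The term $A_2$.* Nonnegative numbers satisfy $\alpha-\beta\le2\sqrt\alpha\,|\sqrt\alpha-\sqrt\beta|$. Together with Cauchy–Schwarz, this gives
$$A_2\le2\sum v^s(a^s)\sqrt{\zeta^s(a^s)}\;h(\zeta^s,\zeta^{s+1})\le2V\Big(2\sum\frac{w_s^2}{p^s(a^s)}\Big)^{1/2}.$$
Let $Y_s=w_s^2/(m_iWp^s(a^s))$. Since $p^s\ge\gamma_s$, we have $Y_s\in[0,1]$. Since $p^s\ge x^s$, we have $\mathbb E_sY_s\le w_s^2/W$. Therefore $\mathbb E_se^{Y_s}\le1+2w_s^2/W$, and so $\mathbb E\exp(\sum Y_s)\le e^2$. By Markov's inequality, with probability at least $1-\delta/3$,
$$A_2\le2V\sqrt{2m_iW(2+\iota)}.$$

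*The term $A_4$.* We use the argument of Neu (2015). Let $\eta=1/\sqrt{m_iW}$, so that $\eta w_s\le\gamma_s$. Let $\xi_s=\eta w_sy^s\mathbf 1\{a^s=a\}/x^s(a)$. Then
$$\eta v^s(a)\le\frac{\xi_s}{1+\xi_s}\le\log(1+\xi_s).$$
Consequently $\mathbb E_se^{\eta v^s(a)}\le1+\eta w_s\ell^s(a)$, which implies $\mathbb Ee^{\eta A_4}\le1$. By Markov's inequality and a union bound, $A_4\le\iota\sqrt{m_iW}$ for all $a$ with probability at least $1-\delta/3$.

Adding the four bounds and using $W\le2(T+G)$ proves the lemma. □

It remains to bound the cost of playing $\zeta$ with a lag.

**Lemma 8.** *For every sequence $f^1,\dots,f^T\in[-1,1]^{m_i}$,*
$$\sum_{t=1}^T\langle f^t,x^t-\zeta^t\rangle\le2\Lambda\big(1+(1+\log T)\,\mathrm{Var}_h(\zeta)\,\mathrm{Var}_\infty(f)\big),\tag{8}$$
$$\sum_{t=1}^T\langle f^t,x^t-\zeta^t\rangle\le2\,\mathrm{Var}_h(\zeta)\Big(\Lambda\sum_{t=1}^T\|f^t\|_\infty^2\Big)^{1/2}.\tag{9}$$

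*Proof.* By (6) and telescoping, the left side equals
$$-\sum_{l=1}^{\Lambda}\ \sum_{t\le T:\,\lambda(t)\ge l}\langle f^t,\zeta^{t-l+1}-\zeta^{t-l}\rangle.$$
Because the lag is nondecreasing, each inner sum runs over an interval of rounds. Apply Lemma 3 to it with $g^t=\zeta^{t-l+1}$. The boundary term has absolute value at most $2$, and $\mathrm{Var}_1(g)\le2\mathrm{Var}_h(\zeta)$. This proves (8).

The intervals $[t-\lambda(t),t]$ cover each unit interval at most $\Lambda$ times. Lemma 2 gives $\sum_th(x^t,\zeta^t)^2\le\Lambda\mathrm{Var}_h(\zeta)^2$, and (9) follows from Lemma 1(i) and Cauchy–Schwarz. □

*Proof of Theorem 4.* Decompose the regret against action $a$ as
$$\sum_{t=1}^T\langle\ell^t,x^t-e_a\rangle=\sum_{t=1}^T\langle\ell^t,x^t-\zeta^t\rangle+\sum_{t=1}^T\langle\ell^t,\zeta^t-e_a\rangle.\tag{10}$$
By (4), (6) and (8), the first sum is at most $\widetilde O(\sqrt n\Lambda)$. A patient player has $\mathcal K=[T]$, $w_s=1$ and $G=0$, so Lemma 7 bounds the second sum by $\widetilde O(\sqrt{m_iT}+\Lambda)$. Finally, $\Lambda\le D_i$ by (5). □

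### 3.4 Adversarial Robustness

We measure deviations in the manner of Tsuchiya et al. (2025). Algorithm 2 recommends $x_j^t$ to each opponent $j$, based on whatever actions and losses that opponent supplies to it. The opponent instead draws its action from an $\mathcal F^{t-1}$-measurable strategy $\bar x_j^t$. The total deviation is
$$C=\frac12\sum_{t=1}^T\sum_{j\ne i}\|\bar x_j^t-x_j^t\|_1.$$

**Theorem 9.** *Suppose that player $i$ follows Algorithm 2 and is patient. For any adaptive delays and any behavior of the opponents, with probability at least $1-\delta$,*
$$\mathsf{Reg}_i^T=\widetilde O\Big(\sqrt{m_iT}+\min\big\{\sqrt n\,D_i+\sqrt{D_iC},\ \sqrt{D_iT}\big\}\Big).$$

*Proof.* Lemma 7 still bounds the second sum in (10) by $\widetilde O(\sqrt{m_iT}+D_i)$, and $D_i\le\sqrt{D_iT}$. Applying (9) with $f=\ell$ bounds the first sum by $2V\sqrt{D_iT}$.

For the other bound, let $\hat\ell^t$ be the loss vector induced by the recommended strategies. It satisfies (4), because (3) holds for all supplied data. Also $\sum_t\|\ell^t-\hat\ell^t\|_\infty^2\le\sum_t\|\ell^t-\hat\ell^t\|_\infty\le C$. Apply (8) to $\hat\ell$ and (9) to $\ell-\hat\ell$. □

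### 3.5 Heavy-Tailed Delays and Lost Feedback

A single lost observation stops a patient player from learning. The impatient rule avoids this by trading waiting against dropping.

For an integer $D\ge0$, split $\{s\le T:d_i^s>D\}$ into maximal runs of consecutive rounds. Let $G_i(D)$ be the sum of their squared lengths.

**Theorem 10.** *Suppose that every player follows Algorithm 2, that player $i$ is impatient, and that its delays are oblivious. With probability at least $1-\delta$,*
$$\mathsf{Reg}_i^T=\widetilde O\Big(\sqrt{m_iT}+\sqrt n\,\min_{D\ge0}\big\{D+\sqrt{m_iG_i(D)}\big\}\Big).$$

*Proof.* The groups $I_s=\{s-w_s+1,\dots,s\}$, for $s\in\mathcal K$, partition $[T]$. The sequence $\zeta$ is constant on each group. Hence
$$\begin{aligned}
\sum_{t=1}^T\langle\ell^t,\zeta^t-e_a\rangle-\sum_{s\in\mathcal K}w_s\langle\ell^s,\zeta^s-e_a\rangle
&\le2\sum_{s\in\mathcal K}(w_s-1)\max_{t\in I_s}\|\ell^t-\ell^s\|_\infty\\
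&\le2\sqrt G\,\mathrm{Var}_\infty(\ell).
\end{aligned}$$
Combining this with (4), (8), (10) and Lemma 7 gives
$$\mathsf{Reg}_i^T=\widetilde O\big(\sqrt{m_i(T+G)}+\sqrt n(\Lambda+\sqrt G)\big).\tag{11}$$

Fix $D$. Call a drop *early* if it occurs at a lag below $D$, and *late* otherwise. All early drops precede all late drops. By the dropping rule, the counter is at most $D^2/m_i$ after the last early drop. A round dropped late has delay greater than $D$, so the late parts of the runs have squared lengths summing to at most $G_i(D)$. The triangle inequality in $\ell_2$ now gives
$$\sqrt{m_iG}\le D+\sqrt{m_iG_i(D)}.\tag{12}$$

The player waits only when the dropping condition fails. The counters always satisfy $b^2\le G$, so $\Lambda\le1+\sqrt{m_i}(\sqrt G+1)$. If $G_i(D)\ge1$, then (12) yields $\Lambda\le D+3\sqrt{m_iG_i(D)}$. If $G_i(D)=0$, then $\Lambda\le D$ by (5). Substituting into (11) proves the bound for every $D$. □

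**Corollary 11.** *In the setting of Theorem 10, suppose that one of the following holds for some $D\ge0$ and $q\in(0,1]$, both unknown to the player.*

*(i) The delays $d_i^1,\dots,d_i^T$ are independent, and each is at most $D$ with probability at least $q$.*

*(ii) Among any $\lceil1/q\rceil$ consecutive rounds, at least one has delay at most $D$.*

*Then $\mathsf{Reg}_i^T=\widetilde O\big(\sqrt n\,(\sqrt{m_iT/q}+D)\big)$ with probability at least $1-2\delta$.*

*Proof.* The quantity $G_i(D)$ is at most $T$ times the length of the longest run. In case (ii), that length is at most $1/q$. In case (i), a run of length at least $k$ exists with probability at most $Te^{-qk}$. With probability at least $1-\delta$, every run therefore has length at most $\log(T/\delta)/q$. □

For i.i.d. delays, taking $q=1/2$ bounds the regret in terms of the median delay, even when the mean is infinite.

## 4 REGRET LOWER BOUNDS

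A game in which each loss depends only on the player's own action is a collection of stochastic bandit problems. This gives the following bound, which matches Theorem 4 (for $q_i=1$) and Corollary 11 up to logarithmic factors and $\sqrt n$.

**Theorem 12.** *Suppose that each observation of player $i$ independently has delay $D_i$ with probability $q_i>0$ and is otherwise lost. For any algorithms in which each player uses only its own feedback, there is a game with Bernoulli losses such that every player satisfies*
$$\mathbb E[\mathsf{Reg}_i^T]\ge\frac1{64}\min\big\{T,\ D_i+\sqrt{m_iT/q_i}\big\}.$$

*Proof.* We follow Auer et al. (2002). Let $c_i(a)=\frac12-\epsilon\mathbf 1\{a_i=\theta\}$, where $\epsilon$ and $\theta$ are chosen separately for each player. If $N_\theta$ counts the plays of $\theta$, the expected regret is $\epsilon(T-\mathbb E_\theta N_\theta)$.

First take $\epsilon=1/2$. The first $\min\{T,D_i+1\}$ actions do not depend on $\theta$. Averaging over $\theta$ gives regret at least $\min\{T,D_i+1\}/4$.

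Next take $\epsilon=\frac18\min\{1,\sqrt{m_i/(q_iT)}\}$, and let $\mathbb P_0$ correspond to $\epsilon=0$. For the laws of the player's actions and observations, the chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)\le4\epsilon^2q_i\mathbb E_0N_\theta$. By the Pinsker and Jensen inequalities,
$$\frac1{m_i}\sum_\theta\mathbb E_\theta N_\theta\le\frac T{m_i}+T\epsilon\sqrt{\frac{2q_iT}{m_i}}\le\frac{3T}4 .$$
Some $\theta$ therefore gives regret at least $\epsilon T/4=\frac1{32}\min\{T,\sqrt{m_iT/q_i}\}$. The larger of the two bounds proves the claim. □

The next proposition shows that the corruption term in Theorem 9 is needed for a bound valid at all horizons up to $T$. It also shows that Theorem 10 needs both self-play and obliviousness. The proof is in Appendix B.

**Proposition 13.** *For every algorithm of player 1, there are two-player games with two actions each in which the following hold.*

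*(i) With fixed delay $D$ and $D+1\le C\le T$, an opponent with total deviation at most $C$ forces $\max_{t\le T}\mathbb E[\mathsf{Reg}_1^t]\ge\sqrt{(D+1)C}/4$.*

*(ii) If the observations of odd rounds are lost and the others are immediate, an arbitrary opponent forces $\mathbb E[\mathsf{Reg}_1^T]\ge T/4$.*

*(iii) If delays may depend on losses, then $\mathbb E[\mathsf{Reg}_1^T]\ge T/8$ can be forced whatever the opponent does, although each observation is immediate with conditional probability at least $1/2$ given the past.*

## 5 EXTENSION TO SWAP REGRET

Convergence to correlated equilibrium is governed by the swap regret
$$\mathsf{SwapReg}_i^T=\max_M\sum_{t=1}^T\langle x_i^t,\ell_i^t-M\ell_i^t\rangle,$$
where $M$ ranges over the row-stochastic matrices. We combine our dynamic with the reduction of Blum and Mansour (2007). As in Anagnostides et al. (2022), a log-barrier keeps stationary distributions stable.

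Assume that $T\ge2$ is known. Player $i$ runs Algorithm 1 over the $m_i\times m_i$ row-stochastic matrices. The matrix $z^\circ$ has uniform rows, and
$$\psi(Q)=-\sum_{a,a'}\log\big(m_iQ(a,a')\big),\quad R=m_i^2\log T,\quad\rho(Q,Q')=\frac{\min\{1,\|\log Q-\log Q'\|_2\}}{\sqrt5}.$$
The logarithm and the norm are entrywise. The wrapper is the patient version of Algorithm 2, with three changes:

- The strategy $z$ is the stationary distribution of the latest matrix.
- The parameter $\gamma$ equals $1/\sqrt T$.
- The input to Algorithm 1 is the matrix $zv^\top$.

**Theorem 14.** *If every player uses this dynamic, then for any adaptive delays and each player $i$, with probability at least $1-\delta$,*
$$\mathsf{SwapReg}_i^T=\widetilde O\big(m_i\sqrt T+\sqrt n\,m^3D_i\big).$$

The proof is in Appendix B. Up to logarithmic factors, the first term is the bandit swap regret bound of Ito (2020) for undelayed feedback. We do not claim that the dependence on $m$ is optimal.

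## 6 CONCLUSION

For a fixed number of players, bandit self-play in general-sum games has the same minimax regret under delay as a stochastic bandit problem, up to logarithmic factors. This holds for bounded adaptive delays and, in quantile form, for independent delays that do not depend on play. The proof needs only a small 2-variation of the strategies, which each player can guarantee alone.

We do not know whether the factor $\sqrt n$ is necessary. It is also open whether the largest delay in Theorem 4 can be replaced by the largest number of outstanding observations, and whether the factor $m^3$ in Theorem 14 can be removed.

## A ADDITIONAL RELATED WORK

**Delayed bandit feedback.** Bistritz et al. (2022) derive convergence to coarse correlated equilibria from adversarial regret bounds. Héliou et al. (2020) study convergence to Nash equilibrium in a class of continuous games. For adversarial bandits, Thune et al. (2019), Zimmert and Seldin (2020), and György and Joulani (2021) give bounds in terms of the total delay, and they skip very late observations. Such bounds can be better than Theorem 9 when only a few delays are large. They charge one unit for each skipped round, whereas Theorem 10 uses the opponents' stability to let a nearby round stand in for it.

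**Origins of the techniques.** Lemma 5 refines the be-the-leader argument of Kalai and Vempala (2005). Slowing a learner whose regret is negative is the idea behind cautious optimism (Soleymani et al., 2025). Karmarkar et al. (2026) and Esposito et al. (2026) regularize toward several earlier iterates, while our terms have the opposite sign. The principle that a trader can profit from a path that moves smoothly is familiar from game-theoretic probability (Vovk, 2008). Soleymani and Piliouras (2026) use the squared Hellinger path length to obtain a $\sqrt n$ dependence on the number of players. The estimator (2) combines implicit exploration (see Neu, 2015) with the delay-adapted denominator of Jin et al. (2022), modified by the factor $1/2$.

## B OMITTED PROOFS

### B.1 Proof of Proposition 13

For (i) and (ii), let $c_1(a)=\mathbf 1\{a_1\ne a_2\}$.

(i) We use the block construction of Weinberger and Ordentlich (2002). Let $k=\lfloor C/(D+1)\rfloor$, so that $k\ge C/(2(D+1))$. In each of the first $k$ blocks of $D+1$ rounds, the opponent repeats an independent uniform action. No observation from a block arrives before that block ends, so player 1 loses $1/2$ per round in expectation. A sum of $k$ independent signs has expected absolute value at least $\sqrt{k/2}$. The expected regret after these blocks is thus at least $(D+1)\sqrt{k/8}\ge\sqrt{(D+1)C}/4$.

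(ii) The opponent plays uniformly in even rounds and plays one hidden uniform action in all odd rounds. The observations are independent of that action. Each odd round adds $1/2$ to the expected regret against it, and even rounds add zero.

(iii) Let the losses be Bernoulli and independent of the opponent. Action 2 has mean $1/2$ and is always observed immediately. Action 1 has mean $1/4$ or $3/4$. Its more likely outcome is erased with probability $2/3$, and all remaining observations are immediate. In both games, action 1 then produces $0$, $1$ or no observation with probabilities $1/4$, $1/4$ and $1/2$. The games are indistinguishable, and their expected regrets sum to $T/4$. □

### B.2 Proof of Theorem 14

**Condition (1).** Let $\Theta=\log Q-\log Q'$. For the log-barrier, each entry contributes $u/z-1-\log(u/z)$ to the Bregman divergence. Minimizing $B(U,Q)+B(U,Q')$ over each positive entry of $U$ separately gives
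$$B(U,Q)+B(U,Q')\ge\sum_{a,a'}2\log\cosh\frac{\Theta(a,a')}2\ge\frac15\sum_{a,a'}\min\{1,\Theta(a,a')^2\}\ge\rho(Q,Q')^2.$$
The middle step uses $\cosh(\theta/2)\ge1+\theta^2/8$, the concavity of the logarithm, and $2\log(9/8)>1/5$.

Let $Q^s$ be the matrix after rounds $1,\dots,s-1$ have been processed, and let $\zeta^s$ be its stationary distribution. As in Section 3.3, both are $\mathcal F^{s-1}$-measurable and $x^t=\zeta^{t-\lambda(t)}$. Each input has $\ell_1$ norm at most $\sqrt T$, so Lemma 6 gives $\mathrm{Var}_\rho(Q)=\widetilde O(m_i)$.

**Stability of the strategies.** We use the Markov chain tree theorem (Anantharam and Tsoucas, 1989). For a positive stochastic matrix $Q$, it states that the stationary probability of $a$ is proportional to the total weight of the spanning trees directed toward $a$. The weight of a tree is the product of the entries of $Q$ on its edges.

A tree uses at most one entry from each row. Its log-weights under $Q$ and $Q'$ therefore differ by at most $\kappa=\sqrt{m_i}\|\Theta\|_2$, and the stationary distributions satisfy $|\log\zeta(a)-\log\zeta'(a)|\le2\kappa$. The logarithmic mean is at most the arithmetic mean, so
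$$\big|\sqrt{\zeta(a)}-\sqrt{\zeta'(a)}\big|\le\frac\kappa2\big(\sqrt{\zeta(a)}+\sqrt{\zeta'(a)}\big).$$
It follows that $h(\zeta,\zeta')^2\le\min\{2,\kappa^2\}\le5m_i\rho(Q,Q')^2$. This holds for every player. Arguing as for (4),
$$\mathrm{Var}_h(\zeta)=\widetilde O(m^{3/2}),\qquad\mathrm{Var}_\infty(\ell)=\widetilde O(\sqrt n\,m^{3/2}).\tag{13}$$

**Regret.** The swap regret is attained at one of the $m_i^{m_i}$ zero-one stochastic matrices $M_0$. Replace it by $M=(1-1/T)M_0+z^\circ/T$. This changes the regret by at most $1$ and ensures $\psi(M)\le R$.

Stationarity gives $\langle\zeta^s,Q^sv^s\rangle=\langle\zeta^s,v^s\rangle$. The regret against $M$ is therefore the sum of the following five terms, each summed over $s\in[T]$.

1. The term $\sum\langle x^s-\zeta^s,\ell^s-M\ell^s\rangle$. Since $\mathrm{Var}_\infty(\ell-M\ell)\le2\mathrm{Var}_\infty(\ell)$, inequalities (5), (8) and (13) bound it by $\widetilde O(\sqrt n\,m^3D_i)$.

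2. The term $\sum\langle\zeta^s,\ell^s-v^s\rangle$. Inequality (7) holds with $w_s=1$ and $\gamma_s=\gamma$. By Lemma 2 and the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$ this term is at most
$$2D_i\mathrm{Var}_h(\zeta)^2+2m_i\sqrt T+\sqrt{2T\log(2/\delta)}.$$

3. The term $\sum\langle\zeta^s,(Q^s-Q^{s+1})v^s\rangle$. Entrywise, $Q^s-Q^{s+1}\le\sqrt5\,\rho(Q^s,Q^{s+1})\,Q^s$. Also $\langle\zeta^s,v^s\rangle\le2$. The term is thus at most $2\sqrt{5T}\,\mathrm{Var}_\rho(Q)=\widetilde O(m_i\sqrt T)$.

4. The term $\sum\langle\zeta^s,(Q^{s+1}-M)v^s\rangle$. By Lemma 6(i), it is at most $R=m_i^2\log T$. We may assume $m_i\le\sqrt T$, since otherwise the theorem follows from $\mathsf{SwapReg}_i^T\le T$. The term is then $\widetilde O(m_i\sqrt T)$.

5. The term $\sum\langle M^\top\zeta^s,v^s-\ell^s\rangle$. The argument for $A_4$ gives $\mathbb E_se^{\gamma v^s(a)}\le1+\gamma\ell^s(a)$ for every $a$. The vector $M^\top\zeta^s$ is an $\mathcal F^{s-1}$-measurable distribution, so Jensen's inequality gives $\mathbb E_s\exp(\gamma\langle M^\top\zeta^s,v^s-\ell^s\rangle)\le1$. By Markov's inequality and a union bound over $M_0$, with probability at least $1-\delta/2$ the term is at most $\sqrt T\,(m_i\log m_i+\log(2/\delta))$ for every $M_0$.

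Adding the five bounds proves the theorem. □
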